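\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lem}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[teor]{Remark}

\newcommand{\Ff}{\mathbb{F}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfo}{\mathbf{0}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Equal Requests are Asymptotically Hardest for Random Binary Codes in Almost Every Sublinear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let each of $n$ servers store an independent, uniformly random linear combination of $k$ data bits. Lember and Riet proved that, for fixed $k$, the number of arbitrary requests that disjoint sets of servers can serve and the number of copies of one request that they can serve are both asymptotic to $n/2$. We let $k$ grow with $n$.

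For $k=o(n)$ we prove that the ratio of these two numbers tends to $1$ almost surely, provided that $|k-j\log_2n|\to\infty$ for each integer $j\ge2$. Without this proviso its lower limit is at least $3/4$. Both numbers are asymptotic to $n/w$ if $n^{w-2}\ll2^k\ll n^{w-1}$ for a fixed integer $w\ge2$, to an explicit multiple of $n$ if $n/2^k$ has a finite positive limit, and to $(n/k)\log_2(n/k)$ if $\log n\ll k\ll n$. If $2^k\log n=o(n)$, and so in particular for fixed $k$, we prove an exact statement: almost surely, the functional batch and functional PIR parameters are equal for all large $n$.

As a consequence, the shortest binary functional batch and functional PIR codes for $k$ bits and $t$ requests both have length asymptotic to $(2+\lfloor k/\log_2t\rfloor)\,t$, whenever $k,t\to\infty$ and $|k-j\log_2t|\to\infty$ for each integer $j\ge1$.
\end{abstract}

\section{Introduction}

A matrix $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ with columns $\bfc_1,\ldots,\bfc_n$ describes a storage system for $k$ data bits, in which server $v$ holds the linear combination of the bits with coefficient vector $\bfc_v$. Batch codes~\cite{ikos} and PIR codes~\cite{fvy} are such systems designed so that many users can be answered at once, each by servers of their own. We work with the functional versions~\cite{zey}, where a user may ask for any linear combination of the data.

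A \emph{request} is thus a nonzero vector $\bfr\in\Ff_2^k$, and a \emph{recovery set} for it is a set $A\subseteq[n]$ with $\sum_{v\in A}\bfc_v=\bfr$. The matrix \emph{serves} a sequence of requests if they have pairwise disjoint recovery sets. Following~\cite{lr}, let $t_{fb}(G)$ be the largest $t$ for which $G$ serves all sequences of $t$ requests, and let $t_{fb}^{\le w}(G)$ be the same with recovery sets of size at most $w$. Let $t_{\bfr P}(G)$ be the largest number of copies of $\bfr$ that $G$ serves, and let $t_{fP}(G)=\min_{\bfr\ne\bfo}t_{\bfr P}(G)$. Then
\begin{equation}\label{chain}
t_{fb}^{\le w}(G)\le t_{fb}(G)\le t_{fP}(G)\le t_{\bfr P}(G).
\end{equation}
For uniformly random $G$ we write $T_n^{fb,\le w}$, $T_n^{fb}$, $T_n^{fP}$ and $T_n^{\bfr P}$ for these four numbers. Throughout, $K=2^k$ and $\log$ is the binary logarithm.

Lember and Riet~\cite{lr} asked whether equal requests are the hardest ones, in the sense that $t_{fb}(G)=t_{fP}(G)$. They presented a counterexample with $k=3$, and they proved that for fixed $k$ both $T_n^{fb,\le2}/n$ and $T_n^{\bfr P}/n$ tend to $1/2$ almost surely. Their proof finds many copies of the doubled simplex code among the columns and applies a theorem of Hall~\cite{hall} to each copy. The proof of the Functional Batch Code Conjecture in the recent preprints~\cite{zab,ez} allows single copies to be used instead. Either way, every nonzero vector has to occur as a column, so this approach stops before $k$ reaches $\log n$.

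Our main result, Theorem~\ref{main}, treats all $k=o(n)$. It states that $T_n^{fb}/T_n^{\bfr P}\to1$ almost surely if $|k-j\log n|\to\infty$ for every integer $j\ge2$. The common value is
\[
T_n^{fb}\sim T_n^{\bfr P}\sim
\begin{cases}
n/2 & \text{if } K\ll n,\\
\gamma(\lambda)\,n & \text{if } n/K\to\lambda\in(0,\infty),\\
n/w & \text{if } n^{w-2}\ll K\ll n^{w-1},\ w\ge3 \text{ a fixed integer},\\
(n/k)\log(n/k) & \text{if } \log n\ll k\ll n,
\end{cases}
\]
where $a\ll b$ means $a=o(b)$ and $\gamma$ is given by~\eqref{gamma}. In the remaining windows $k=j\log n+O(1)$, $j\ge2$, we only prove that the ratio is at least $(j+1)/(j+2)-o(1)$. We also sharpen the theorem of~\cite{lr} in its own range: if $K\log n=o(n)$, then almost surely $T_n^{fb}=T_n^{fP}$ for all large $n$.

These results also bear on the least length $FB(k,t)$ of a matrix with $k$ rows and $t_{fb}\ge t$, and on its analogue $FP(k,t)$ for $t_{fP}$. Zhang, Etzion and Yaakobi~\cite{zey} gave counting bounds and a random construction for fixed $t$. K{\i}l{\i}\c{c}, Ravagnani and Salizzoni~\cite{krs} study these functions also when $k$ and $t$ both grow, and lower bounds for small recovery sets are given in~\cite{ohrs}. When $t\to\infty$ and $\log t=o(k)$, it follows from \cite[Lemma~4.4]{krs} that $FP(k,t)\ge(1-o(1))kt/\log t$, while a direct sum of simplex codes has about twice this length. We show that random matrices attain the lower bound.

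Sect.~\ref{blocks} collects the tools and two upper bounds. In Sect.~\ref{exact} we prove the exact equality. In Sects.~\ref{bounded}, \ref{window} and~\ref{large} we show how to serve arbitrary requests when, respectively, $K=o(n^{w-1})$, $K$ is proportional to $n$, and $k/\log n\to\infty$. In Sect.~\ref{rate} we combine these results into the main theorem and deduce the asymptotic length of optimal codes. Sect.~\ref{conclusion} lists what remains open.

\section{Building blocks}\label{blocks}

Let $N_G(\bfe)$ be the number of columns of $G$ equal to $\bfe$, and let $x_+=\max\{x,0\}$. In the random model $k=k(n)\ge1$ and the request $\bfr=\bfr(n)$ in $T_n^{\bfr P}$ are non-random, and $n$ may run through any infinite set of integers. All error terms $O(\cdot)$ and $o(\cdot)$ are non-random and uniform in the requests.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-C})$ for every fixed $C$. By the Borel--Cantelli Lemma it then holds for all large $n$ almost surely (a.s.), whatever the joint distribution of the matrices for different $n$. We use the inequalities of Chernoff, Hoeffding and McDiarmid (see~\cite{blm}) and the following standard facts.
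\begin{itemize}
\item The column sums over two distinct nonempty subsets of $[n]$ are independent and uniform on $\Ff_2^k$.
\item If changing one column changes $F(G)$ by at most $1$, then
\begin{equation}\label{mcd}
\Prob\big(|F(G)-\E F(G)|\ge c\big)\le2\exp(-2c^2/n).
\end{equation}
As noted in~\cite{lr}, this applies to $t_{\bfr P}$.
\item In the \emph{Poisson model} the multiplicities $N_G(\bfe)$ are independent Poisson variables of mean $n/K$. Their sum equals $n$ with probability at least $1/(3\sqrt n)$, and conditioning on this gives our model. So a property of the multiplicities that holds w.o.p.\ in the Poisson model holds w.o.p.\ in ours.
\end{itemize}

We quote two results. The first is \cite[Prop.~2.1 and Thm.~3.7]{lr}. Its part (i) rests on~\cite{hall}, and for $m=1$ it appears in~\cite{yy}.

\begin{prop}[Lember and Riet]\label{lrprop}
Let $m$ be an integer with $N_G(\bfe)\ge2m$ for all $\bfe\in\Ff_2^k$. Then
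\begin{enumerate}
\item[(i)] $t_{fb}(G)\ge mK$;
\item[(ii)] for every $\bfr\ne\bfo$, the matrix $G$ serves each sequence of at most $t_{\bfr P}(G)$ requests of which at most $mK$ differ from $\bfr$.
\end{enumerate}
\end{prop}

The second is the fractional form of the Frankl--R\"odl--Pippenger theorem, due to Kahn~\cite[Thm.~1.2]{kahn}. When the edges of a hypergraph carry nonnegative weights, the \emph{load} of a vertex, or of a pair of distinct vertices, is the total weight of the edges containing it.

\begin{teor}[Kahn]\label{kahn}
For every $\ell$ and $\eps>0$ there is $\delta>0$ with the following property. If a hypergraph with edges of size at most $\ell$ has a weighting of total weight $M$ in which vertices have load at most $1$ and pairs have load at most $\delta$, then it has at least $(1-\eps)M$ pairwise disjoint edges.
\end{teor}

Weightings of recovery sets are familiar from the study of service rates~\cite{kkss}. Given requests $\bfr_1,\ldots,\bfr_t$, we form a hypergraph with a vertex for each request $i\in[t]$ and a vertex for each column. It has an edge $\{i\}\cup A$ for each recovery set $A$ for $\bfr_i$ of size at most $w$.

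\begin{lem}\label{rounding}
Let $w$ be fixed and $t=O(n)$. Suppose that this hypergraph has a weighting in which every request has load $1+o(1)$, every pair of vertices has load $o(1)$, and the sum of $(\mathrm{load}(v)-1)_+$ over the columns $v$ is $o(n)$. Then all but $o(n)$ of the requests can be served with recovery sets of size at most $w$.
\end{lem}

\begin{proof}
Visit the vertices in turn. If a vertex has load above $1$, lower the weights of its edges until the load is $1$. The weight lost is at most the sum of the initial excesses, which is $o(n)$. Total weight $t-o(n)$ remains, so Theorem~\ref{kahn} gives $t-o(n)$ disjoint edges.
\end{proof}

The upper bounds come from counting the columns in use, as in \cite[Sect.~2]{lr}.

\begin{prop}\label{upper}
Every matrix satisfies $2t_{\bfr P}(G)\le n-N_G(\bfo)+N_G(\bfr)$. For uniformly random $G$ and every integer $w\ge2$,
\begin{align}
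\E T_n^{\bfr P}&\le\frac n2-\frac{K-2}{12}\,\E|N_G(\bfo)-N_G(\bfr)|,\label{up1}\\
\E T_n^{\bfr P}&\le\frac nw+\frac{n^{w-1}}K.\label{up2}
\end{align}
\end{prop}

\begin{proof}
Take $t=t_{\bfr P}(G)$ disjoint recovery sets without zero columns, and let $t_j$ of them have size $j$. Then $t_1\le N_G(\bfr)$, and $n-N_G(\bfo)$ is at least $2t-t_1$ and at least $3t-2t_1-t_2$. The first claim follows.

Next, $t_2$ is at most the sum of $\min\{N_G(\bfe),N_G(\bfe+\bfr)\}$ over the $K/2-1$ pairs $\{\bfe,\bfe+\bfr\}\ne\{\bfo,\bfr\}$. By symmetry,
\[
3\,\E T_n^{\bfr P}\le n+\frac nK+\Big(\frac K2-1\Big)\Big(\frac nK-\frac12\E|N_G(\bfo)-N_G(\bfr)|\Big),
\]
which is~\eqref{up1}. Finally, if $\bfr$ has $Z$ recovery sets of size less than $w$, then $w(t-Z)\le n$, and $\E Z\le n^{w-1}/K$.
\end{proof}

\section{PIR is exactly hardest for random $G$ of low dimension}\label{exact}

Proposition~\ref{lrprop}(ii) handles request sequences in which some vector is frequent. For the other sequences we use the fluctuations of the multiplicities $N_G(\bfe)$. These cost a constant sequence at least a multiple of $\sqrt{nK}$ requests, whereas a varied sequence can average them out.

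\begin{teor}\label{exactthm}
If $2^k\log n=o(n)$, then w.o.p.\ $T_n^{fb}=T_n^{fP}$.
\end{teor}

\begin{proof}
Put $\lambda=n/K$ and $\delta=(\ln n/\lambda)^{1/3}$. Then $\delta\to0$ and $\delta^2\lambda=(\ln n)/\delta$. By Chernoff's inequality, w.o.p.\ $|N_G(\bfe)-\lambda|\le\delta\lambda$ for all $\bfe$. Assume this, and let $t=T_n^{fP}$ and $m=\lfloor(1-\delta)\lambda/2\rfloor$. Proposition~\ref{upper} gives $t\le n/2+\delta\lambda\le(1+\delta)n/2$. Also $mK\ge(1-\delta)n/2-K$, and $K\le\delta n$ for large $n$. With Proposition~\ref{lrprop}(i) we get
\[
n/3\le mK\le t\le mK+2\delta n.
\]

We have to serve an arbitrary sequence of $t$ requests. Let $m_\bfr$ be the multiplicity of $\bfr$ in it. If some $m_\bfr\ge2\delta n$, Proposition~\ref{lrprop}(ii) applies. This is always the case when $K\le n^{1/5}$, since then $\delta K\to0$ and some $m_\bfr\ge n/(3K)$. From now on let $K>n^{1/5}$, and let $m_\bfr<2\delta n$ for all $\bfr$.

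We need two more properties of $G$, neither of which involves the request sequence. For a fixed $\bfr\ne\bfo$, the variable $Y=N_G(\bfo)-N_G(\bfr)$ has $\E Y^2=2\lambda$ and $\E Y^4\le2\lambda+12\lambda^2\le16\lambda^2$. By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge\sqrt{\lambda/2}$. Now~\eqref{up1}, and~\eqref{mcd} with $c=K\sqrt\lambda/200$, show that w.o.p.
\begin{equation}\label{deficit}
t\le\frac n2-\frac{K\sqrt\lambda}{20}.
\end{equation}
Next put $\xi(\bfe)=(N_G(\bfe)-\lambda)/\sqrt\lambda$ and $a(\bfy)=K^{-1}\sum_\bfe\xi(\bfe)\xi(\bfe+\bfy)$. Then w.o.p.
\begin{equation}\label{auto}
a(\bfo)\le2\qquad\text{and}\qquad|a(\bfy)|\le K^{-1/4}\quad\text{for all }\bfy\ne\bfo.
\end{equation}
Indeed, in the Poisson model $a(\bfo)-1$ and each $a(\bfy)$, $\bfy\ne\bfo$, are averages of at least $K/2$ i.i.d.\ centred variables, each of whose moments is bounded uniformly in $\lambda\ge1$. Their $2p$-th moments are therefore $O(K^{-p})$ for every fixed integer $p\ge1$. Markov's inequality and a union bound give~\eqref{auto}.

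For each $\bfr\ne\bfo$, give each of the $K/2$ pairs of vectors $\{\bfe,\bfe+\bfr\}$ the weight
\[
\frac{2m_\bfr}n\big(N_G(\bfe)+N_G(\bfe+\bfr)-\lambda\big)\ge0.
\]
The pairs with sum $\bfr$ have total weight exactly $m_\bfr$. Put $g(\bfe)=\frac2n\sum_\bfr m_\bfr\xi(\bfe+\bfr)$. By~\eqref{deficit} and $N_G(\bfe)\ge\lambda/2$, the load of the vector $\bfe$ is
\[
\frac{2t}nN_G(\bfe)+\sqrt\lambda\,g(\bfe)\le N_G(\bfe)-\frac{\sqrt\lambda}{20}+\sqrt\lambda\,g(\bfe).
\]
By~\eqref{auto},
\[
\frac1K\sum_\bfe g(\bfe)^2=\frac4{n^2}\sum_{\bfr,\bfr'}m_\bfr m_{\bfr'}\,a(\bfr+\bfr')\le8\delta+K^{-1/4},
\]
so $\sum_\bfe|g(\bfe)|=o(K)$.

Let $h=\lfloor\sqrt\lambda/40\rfloor$. Consider the linear program that maximizes the total weight of a nonnegative weighting of the pairs, subject to two kinds of constraints: the pairs with sum $\bfr$ have total weight at most $m_\bfr$, and the vector $\bfe$ has load at most $N_G(\bfe)-2h$. Lowering our weights at the overloaded vectors shows that its value is at least $t-o(K\sqrt\lambda)$. There are fewer than $2K$ constraints, so an optimal vertex has fewer than $2K$ nonzero coordinates. Rounding these down, we serve all but $o(K\sqrt\lambda)+2K\le hK$ requests by pairs of columns, and $2h$ copies of every vector are still unused. These serve the remaining requests by Proposition~\ref{lrprop}(i).
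\end{proof}

\section{Recovery sets of bounded size}\label{bounded}

When $K$ is a power of $n$ there are too many request sequences for a union bound based on~\eqref{mcd}. We therefore take a union bound only over single requests, for a property that can be averaged over any sequence.

\begin{lem}\label{spread}
Let $w\ge2$ be a fixed integer and $K=o(n^{w-1})$. There is $\delta=o(1)$ such that w.o.p., for every $\bfr\ne\bfo$, the recovery sets of size $w$ for $\bfr$ have a weighting of total weight at least $n/w-o(n)$ in which columns have load at most $1$ and pairs of columns have load at most $\delta$.
\end{lem}

\begin{proof}
Let $D=\binom{n-1}{w-1}/K$, which tends to infinity, and let $\delta=\max\{1/D,n^{-1/2}\}$. Fix $\bfr$, and let $F(G)$ be the largest total weight allowed by the two load conditions. Deleting the sets through one column loses weight at most $1$, so~\eqref{mcd} applies to $F$. There are at most $n^{w-1}$ choices of $\bfr$. Hence it suffices to prove that $\E F(G)\ge n/w-o(n)$.

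Give weight $1/D$ to every recovery set of size $w$. The expected total weight is $n/w$. Let $d(v)$ and $d(u,v)$ count these sets through a column and through a pair of columns. Both are sums of pairwise independent indicators. So $d(v)$ has mean $D$ and variance at most $D$, and
\[
\E\big(d(v)/D-1\big)_+\le D^{-1/2}.
\]
For $d=d(u,v)$ we have $\E[d(d-1)]\le\binom{n-2}{w-2}^2K^{-2}=O(D^2/n^2)$. Since $\delta D\ge1$, every integer $d\ge0$ satisfies $(d/D-\delta)_+\le d(d-1)/(\delta D^2)$. Therefore
\[
\E\big(d(u,v)/D-\delta\big)_+=O(n^{-3/2}).
\]
Lowering weights until both load conditions hold thus loses $O(nD^{-1/2}+n^{1/2})=o(n)$ in expectation.
\end{proof}

\begin{prop}\label{plateau}
Let $w\ge2$ be a fixed integer and $K=o(n^{w-1})$. For every $\eps\in(0,1)$, w.o.p.\ $T_n^{fb,\le w}\ge(1-\eps)n/w$.
\end{prop}

\begin{proof}
Set aside a reserve of $\lfloor\eps n/2\rfloor$ columns, and apply Lemma~\ref{spread} both to the reserve and to the other columns. Let $t=\lceil(1-\eps)n/w\rceil$. For each $\bfr$, scale the weighting outside the reserve down to a weighting $x_\bfr$ of total weight exactly $t$.

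Given $\bfr_1,\ldots,\bfr_t$, give the edge $\{i\}\cup A$ the weight $x_{\bfr_i}(A)/t$. Each request has load $1$ and each column has load at most $1$. A pair of columns has load at most $\delta$, a pair formed by a request and a column has load at most $1/t$, and no edge contains two requests. By Lemma~\ref{rounding} we can serve all but $o(n)$ requests outside the reserve.

Serve the others one at a time from the reserve. At any moment only $o(n)$ of its columns are occupied. In the reserve's weighting for the next request, the sets meeting these columns have weight $o(n)$, while the total weight is of order $n$. So a free recovery set of size $w$ exists.
\end{proof}

\begin{rem}
Finishing greedily inside a small reserve is the sampling trick of Munh\'a Correia, Pokrovskiy and Sudakov~\cite{cps}. For $w=2$ the proposition can also be derived from their theorem on rainbow matchings in multigraphs.
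\end{rem}

\section{Between pairs and triples}\label{window}

Let $X$ and $X'$ be independent Poisson variables of mean $\lambda>0$, and define
\begin{equation}\label{gamma}
\gamma(\lambda)=\frac13+\frac{\E\min\{X,X'\}}{6\lambda}=\frac12-\frac{\E|X-X'|}{12\lambda}.
\end{equation}
This function is continuous, with limits $1/3$ at $0$ and $1/2$ at infinity.

When $n/K\to\lambda$, recovery sets of sizes $2$ and $3$ are both needed. A frequent request now puts a load of constant order on certain pairs of columns, so Lemma~\ref{rounding} does not apply at once. We serve such requests first, in a way that leaves the other columns evenly distributed.

\begin{prop}\label{windowprop}
Let $n/K\to\lambda\in(0,\infty)$. For every $\eps>0$, w.o.p.\ $T_n^{fb,\le3}\ge(\gamma(\lambda)-\eps)n$.
\end{prop}

\begin{proof}
It suffices to find $t\sim\gamma(\lambda)n$ such that w.o.p., in every sequence of $t$ requests, all but $o(n)$ can be served with sets of size at most $3$. Indeed, we may apply this to the first $\lfloor(1-\eta)n\rfloor$ columns, serve the remaining requests from the other columns by Proposition~\ref{plateau} with $w=3$, and choose $\eta>0$ so that $(1-\eta)\gamma((1-\eta)\lambda)>\gamma(\lambda)-\eps$.

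The assertion depends only on the multiplicities, so we work in the Poisson model. Keep only $X(\bfe)=\min\{N_G(\bfe),k\}$ copies of each $\bfe$. For $\bfe\ne\bfe'$ put
\[
\mu=\E X(\bfe),\qquad\kappa=\tfrac12\E\min\{X(\bfe),X(\bfe')\},\qquad t=\lfloor(\mu+\kappa)K/3\rfloor.
\]
Then $t\sim\gamma(\lambda)n$. Also $\mu-2\kappa$ has a positive limit, so $\lfloor\kappa K\rfloor\le t$.

In a sequence $\bfr_1,\ldots,\bfr_t$, call the first $\lfloor\kappa K\rfloor$ entries \emph{pair requests} and the others \emph{triple requests}. A vector $\bfr$ is \emph{heavy} if its multiplicity $m_\bfr$ among the pair requests is at least $K/\sqrt k$. A pair request is heavy if its vector is, and \emph{light} otherwise. The heavy vectors with their multiplicities form the \emph{profile} of the sequence. There are $O(\sqrt k)$ heavy vectors. Hence their span $W$ has size $K^{o(1)}$, and there are $2^{O(k^{3/2})}$ possible profiles.

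\emph{Step 1: the heavy requests.} Fix a profile and let $m$ be the number of heavy requests. Put $p(\bfr)=m_\bfr/m$ for heavy $\bfr$, put $p(\bfo)=1$, and put $p(\bfy)=0$ for all other $\bfy$. Thus $\sum_\bfy p(\bfy)\le2$.

If $m>0$, make the following independent random choices. Label each coset of $W$ by a heavy vector, choosing $\bfr$ with probability $p(\bfr)$. Split a coset with label $\bfr$ into pairs $\{\bfe,\bfe+\bfr\}$, and select each pair with probability $m/(\kappa K)\le1$. From a selected pair take $\min\{X(\bfe),X(\bfe+\bfr)\}$ disjoint recovery sets of size $2$. The expected number of sets taken for $\bfr$ is $m_\bfr$. If $m=0$, take nothing.

Let $U$ be the set of remaining columns, and let $u(\bfe)$ of them be equal to $\bfe$. Given the labels, every $u(\bfe)$ has a bounded second moment and has mean
\[
\bar u=\mu-2m/K\ge\mu-2\kappa.
\]
Also, given the labels, $u(\bfe)$ and $u(\bfe+\bfy)$ are independent unless $\bfy$ is $\bfo$ or the label of the coset of $\bfe$. Hence $\E[u(\bfe)u(\bfe+\bfy)]=\bar u^2+O(p(\bfy))$.

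Consider the number of sets taken for a heavy $\bfr$, the number $|U|$, and the sum $\sum_\bfe u(\bfe)u(\bfe+\bfy)$. Grouping by cosets of $W$, or of $W+\langle\bfy\rangle$ in the last case, writes each as a sum of at most $K$ independent terms in $[0,2k^2|W|]$. By Hoeffding's inequality, each is within $K^{2/3}$ of its mean, except with probability $\exp(-K^{1/3-o(1)})$. We can afford a union bound over all profiles, all $\bfr$ and all $\bfy$.

So w.o.p.\ the matrix has the following property. For every profile, some outcome of the choices serves all but $o(K)$ heavy requests and leaves a set $U$ with $|U|=(\bar u+o(1))K$ and
\begin{equation}\label{leftover}
a(\bfy):=\frac1K\sum_\bfe u(\bfe)u(\bfe+\bfy)=\bar u^2+O(p(\bfy))+o(1)\qquad\text{for all }\bfy.
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: the other requests.} Let there be $\ell$ light requests and $q$ triple requests. Then $2m+2\ell+3q=3t-\lfloor\kappa K\rfloor\le\mu K+1$, that is,
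\begin{equation}\label{budget}
2\ell+3q\le\bar uK+1.
\end{equation}
For a light request, give weight $2/(\bar u^2K)$ to each of its recovery sets of size $2$ inside $U$. For a triple request, give weight $6/(\bar u^3K^2)$ to each of its recovery sets of size $3$ inside $U$. We check the conditions of Lemma~\ref{rounding}.

A light request $\bfr_i$ has $Ka(\bfr_i)/2$ such sets and $p(\bfr_i)=0$, so its load is $1+o(1)$. On a column of $U$ equal to $\bfe$, the light requests put the load $f(\bfe)=\frac2{\bar u^2K}\sum_iu(\bfe+\bfr_i)$. Here and in the next display $i$ and $j$ run over the light requests. By~\eqref{leftover},
\[
\frac1K\sum_\bfe\Big(f(\bfe)-\frac{2\ell}{\bar uK}\Big)^2=O\Big(K^{-2}\sum_{i,j}p(\bfr_i+\bfr_j)\Big)+o(1)=o(1),
\]
because $\sum_jp(\bfr_i+\bfr_j)\le2K/\sqrt k$ for each $i$. Since $a(\bfo)=O(1)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{lightload}
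\sum_{v\in U}\Big|f(\bfc_v)-\frac{2\ell}{\bar uK}\Big|=o(K).
\end{equation}

Now let $\bfr_i$ be a triple request and $v\in U$. There are $Ka(\bfc_v+\bfr_i)$ ordered pairs in $U^2$ with column sum $\bfc_v+\bfr_i$. At most $2k$ of them involve $v$. Pairs with equal entries occur only if $\bfc_v+\bfr_i=\bfo$, and then there are $O(K)$ of them. So the load of the pair $\{i,v\}$ is
\[
\frac3{\bar uK}\big(1+O(p(\bfc_v+\bfr_i))+o(1)\big).
\]
We have $\sum_{v\in U}p(\bfc_v+\bfr_i)\le2k$. Summing over $v$ and dividing by $3$ shows that request $i$ has load $1+o(1)$. Summing over $i$ shows that the triple requests put load $3q/(\bar uK)$ on each column of $U$, up to errors whose absolute values add up to $o(K)$. With~\eqref{budget} and~\eqref{lightload}, the total excess load of the columns is $o(K)$.

Finally, a pair formed by a request and a column has load $O(k/K)$. A pair of columns is a recovery set for at most $K/\sqrt k$ light requests, and it lies in at most $k$ weighted sets of each triple request. Its load is therefore $O(k^{-1/2}+k/K)$. Lemma~\ref{rounding} completes the proof.
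\end{proof}

\section{Recovery sets of growing size}\label{large}

Theorem~\ref{kahn} needs edges of bounded size. When $k/\log n\to\infty$ we serve the requests greedily instead. The columns that are still free at some stage might lie in a hyperplane, so their sums need not cover $\Ff_2^k$. We show that their short sums always cover a constant fraction of it. One reserve column per request then makes up the difference.

\begin{prop}\label{largeprop}
Let $k=o(n)$ and $k/\log n\to\infty$, and put $w_0=k/\log(n/k)$. For every $\eps\in(0,1/10)$, w.o.p.
\[
(1-6\eps)\frac n{w_0}\le T_n^{fb,\le(1+3\eps)w_0}\le T_n^{\bfr P}\le\frac n{(1-\eps)w_0}.
\]
\end{prop}

\begin{proof}
We have $w_0\to\infty$ and $\log(n/w_0)\sim\log(n/k)\to\infty$. Let $c>0$ be fixed. If $n'=\Theta(n)$ and $s\sim cw_0$, then the bounds $(n'/s)^s\le\binom{n'}s\le\sum_{j\le s}\binom{n'}j\le(en'/s)^s$ give
\begin{equation}\label{binom}
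\binom{n'}s=K^{c+o(1)}\qquad\text{and}\qquad\sum_{j\le s}\binom{n'}j=K^{c+o(1)}.
\end{equation}
Also $K^{-c}$ decays faster than any power of $n$. By~\eqref{binom}, the probability that $\bfr$ has a recovery set of size at most $(1-\eps)w_0$ is at most $K^{-\eps+o(1)}$. This proves the upper bound.

For the lower bound, set aside a reserve of $\lceil\eps n\rceil$ columns. Divide the others into blocks of size $m=\lfloor\eps^2n/100\rfloor$, discarding fewer than $m$ columns. There are $O(1)$ blocks, and together they contain at least $(1-2\eps)n$ columns. Call $U$ \emph{large} if it is a subset of one block and $|U|\ge\eps m$. Let $\Sigma_j(U)$ be the set of column sums of the subsets of $U$ of size at most $j$. Put $s_1=\lceil w_0\rceil$ and $s=s_1+\lceil2\eps w_0\rceil$.

\emph{Step 1: w.o.p.\ $|\Sigma_{s_1}(U)|\ge K^{1-\eps}$ for all large $U$.} In a block, the expected number of ordered pairs of $s_1$-subsets with equal sums is at most $\binom m{s_1}+\binom m{s_1}^2/K=K^{1+o(1)}$. By Markov's inequality, w.o.p.\ this number is at most $K^{1+\eps/2}$ in every block. A large set has at least $K^{1-o(1)}$ subsets of size $s_1$. By the Cauchy--Schwarz inequality they have at least $K^{2-o(1)}/K^{1+\eps/2}$ different sums.

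\emph{Step 2: w.o.p.\ $|\Sigma_s(U)|\ge\eps K/2$ for all large $U$.} Let $\beta=2\sqrt{k/m}$. By Hoeffding's inequality, except with probability $O(Ke^{-2k})$, every block $V$ satisfies
\[
\Big|\sum_{v\in V}(-1)^{\langle\bfy,\bfc_v\rangle}\Big|\le\beta m\qquad\text{for all }\bfy\ne\bfo.
\]
These sums are the nontrivial eigenvalues of the Cayley multigraph on $\Ff_2^k$ generated by the columns of $V$. Let $U\subseteq V$ be large, and put $A=\Sigma_j(U)$ and $B=\Sigma_{j+1}(U)$. A repeated column cancels, so $\bfe+\bfc_v\in B$ for all $\bfe\in A$ and $v\in U$. The expander mixing lemma gives
\[
\eps m|A|\le\big|\{(\bfe,v)\in A\times V:\bfe+\bfc_v\in B\}\big|\le m\Big(\frac{|A||B|}K+\beta\sqrt{|A||B|}\Big).
\]
If $|B|<\eps K/2$, it follows that $|B|\ge\frac{\eps^2m}{16k}|A|\ge\sqrt{n/k}\,|A|$ for large $n$. If $|\Sigma_s(U)|$ were less than $\eps K/2$, this would apply for all $s_1\le j<s$. Then $|\Sigma_s(U)|\ge K^{1-\eps}(n/k)^{\eps w_0}=K$, a contradiction.

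\emph{Step 3: w.o.p., for all large $U$ and all $\bfr$, at least $\eps^2n/4$ reserve columns lie in $\bfr+\Sigma_s(U)$.} Condition on blocks that satisfy Step~2. For given $U$ and $\bfr$ the number of these columns is binomial with mean at least $\eps^2n/2$. It falls below $\eps^2n/4$ with probability at most $\exp(-\eps^2n/16)$. There are $O(2^mK)\le\exp(\eps^2n/100+o(n))$ pairs $(U,\bfr)$, so a union bound applies.

Now serve any $t=\lfloor(1-3\eps)n/s\rfloor$ requests one at a time, each with one reserve column and at most $s$ block columns. At every stage at most $(1-3\eps)n<(1-\eps)(1-2\eps)n$ block columns are occupied. So the free columns of some block form a large set $U$. As $t=o(n)$, Step~3 gives a free reserve column in $\bfr+\Sigma_s(U)$, where $\bfr$ is the next request. Together with at most $s$ columns of $U$ it forms a recovery set for $\bfr$. For large $n$ we have $s+1\le(1+3\eps)w_0$ and $t\ge(1-6\eps)n/w_0$.
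\end{proof}

\begin{rem}
Serving requests one by one through covering properties of a random matrix is the approach of~\cite{zey} for a fixed number of requests. Completing a partial covering with a few additional columns is a classical device for linear covering codes, see for example~\cite{cf}.
\end{rem}

\section{Asymptotic service rate in growing dimension}\label{rate}

We can now prove our main result. Part (a) with $w=2$ and fixed $k$ is \cite[Thm.~5.1]{lr}.

\begin{teor}\label{main}
Let $G\in\mathrm{Mat}_{k\times n}(\Ff_2)$ be uniformly random with $1\le k=o(n)$, and let $\bfr\ne\bfo$ be non-random. If
\begin{equation}\label{proviso}
|k-j\log n|\to\infty\qquad\text{for every fixed integer }j\ge2,
\end{equation}
then
\[
\lim_n\frac{T_n^{fb}}{T_n^{\bfr P}}=1\quad\text{a.s.}
\]
Without~\eqref{proviso}, the lower limit of this ratio is a.s.\ at least $3/4$. Moreover, the following hold a.s.
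\begin{enumerate}
\item[(a)] Let $w\ge2$ be a fixed integer. If $2^k=o(n^{w-1})$ and, in case $w\ge3$, also $n^{w-2}=o(2^k)$, then $T_n^{fb,\le w}\sim T_n^{\bfr P}\sim n/w$.
\item[(b)] If $n/2^k\to\lambda\in(0,\infty)$, then $T_n^{fb,\le3}\sim T_n^{\bfr P}\sim\gamma(\lambda)n$.
\item[(c)] If $k/\log n\to\infty$, then $T_n^{fb}\sim T_n^{\bfr P}\sim(n/k)\log(n/k)$.
\end{enumerate}
\end{teor}

\begin{proof}
We show that each assertion holds w.o.p.\ up to a factor $1\pm\eps$, for every fixed $\eps>0$. The lower bounds in (a) and (b) are Propositions~\ref{plateau} and~\ref{windowprop}. By~\eqref{chain} and~\eqref{mcd}, the upper bounds need only be checked for $\E T_n^{\bfr P}$. In (a) use~\eqref{up1} if $w=2$ and~\eqref{up2} if $w\ge3$. In (b) the pair $(N_G(\bfo),N_G(\bfr))$ converges in distribution to $(X,X')$ and has bounded second moments. So~\eqref{up1} gives $\E T_n^{\bfr P}\le(\gamma(\lambda)+o(1))n$. Part (c) follows from Proposition~\ref{largeprop}.

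For the ratio, note that an event holds w.o.p.\ if every subsequence has a further subsequence along which it holds w.o.p. We may therefore assume that either (c) applies, or $k/\log n$ is bounded and $k-j\log n$ has a limit in $[-\infty,\infty]$ for every integer $j\ge1$. In the second case take the least $j\ge1$ for which the limit is not $+\infty$. If it is $-\infty$, then (a) applies with $w=j+1$. If it is finite and $j=1$, then (b) applies.

The only case left is $K=\Theta(n^j)$ with $j\ge2$, which~\eqref{proviso} excludes. In this case Proposition~\ref{plateau} with $w=j+2$ gives $T_n^{fb}\ge(1-\eps)n/(j+2)$ w.o.p., and~\eqref{up2} with $w=j+1$ gives $T_n^{\bfr P}\le(1+\eps)n/(j+1)$ w.o.p. Finally $(j+1)/(j+2)\ge3/4$.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The ordinary batch and PIR parameters, for which only unit vectors are requested, lie between $t_{fb}$ and $t_{\bfr P}$ for a unit vector $\bfr$. So they have the same asymptotics in (a)--(c), as does $t_{fP}$.
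\item Few dimensions are exceptional. For every $\eps>0$ there is $C$ such that, for all large $n$ and all but at most $C$ values $k\le n/C$, we have $T_n^{fb}\ge(1-\eps)T_n^{\bfr P}$ with probability at least $1-\eps$. Otherwise we could let $C\to\infty$ and pick failing values $k\le n/C$ with $|k-j\log n|\ge C^{1/3}$ for all $2\le j\le C^{1/3}$, contradicting the theorem.
\end{enumerate}
\end{rem}

Away from the transitions between consecutive values of $w$, and for $k\to\infty$, no matrix does asymptotically better than a random one.

\begin{cor}\label{length}
Let $k,t\to\infty$ so that $|k-j\log t|\to\infty$ for every fixed integer $j\ge1$. Then
\[
FB(k,t)\sim FP(k,t)\sim\Big(2+\Big\lfloor\frac k{\log t}\Big\rfloor\Big)t.
\]
In particular, $FB(k,t)\sim kt/\log t$ if $t\to\infty$ and $\log t=o(k)$.
\end{cor}

\begin{proof}
Clearly $FP\le FB$. Put $w=2+\lfloor k/\log t\rfloor$ and fix $\eps>0$. Passing to subsequences, we may assume that $w$ is constant or tends to infinity.

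If $w$ is constant, the hypotheses give $t^{w-2}\ll K\ll t^{w-1}$. Theorem~\ref{main}(a) with $n=\lceil(1+\eps)wt\rceil$ shows that eventually $FB(k,t)\le n$. Conversely, let a matrix with $n\le wt$ columns have $t_{fP}\ge t$. By averaging, some request has at most $n^{w-1}/(K-1)=o(t)$ recovery sets of size less than $w$. Serving $t$ copies of it takes at least $w(t-o(t))$ columns.

If $w\to\infty$, then $wt\sim kt/\log t$. For $n=\lceil(1+\eps)kt/\log t\rceil$ we have $k=o(n)$, $k/\log n\to\infty$ and $(n/k)\log(n/k)\sim(1+\eps)t$. So eventually $FB(k,t)\le n$ by Theorem~\ref{main}(c). The converse is the counting argument of~\cite{zey,krs}. If a matrix with $n$ columns has $t_{fP}\ge t$, every request has a recovery set of size at most $n/t$. Hence $K\le\sum_{j\le n/t}\binom nj\le(et)^{n/t}$, that is, $n\ge kt/\log(et)$.
\end{proof}

\section{Conclusion}\label{conclusion}

For a uniformly random binary generator matrix, equal requests remain asymptotically hardest when the dimension grows, for every $k=o(n)$ satisfying~\eqref{proviso}. The service rate passes from $1/2$ to $1/3$ along the curve $\gamma$. It then takes the values $1/4,1/5,\ldots$ as $2^k$ passes the successive powers of $n$, and it is asymptotic to $\log(n/k)/k$ once $k/\log n\to\infty$. Under the hypotheses of Corollary~\ref{length}, random matrices are asymptotically optimal functional batch codes.

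We have not settled the windows $2^k=\Theta(n^j)$ with $j\ge2$. There a column lies in a bounded expected number of recovery sets of size $j+1$ for a given request, which is too few for Lemma~\ref{spread}. Unlike the pairs in Sect.~\ref{window}, these sets are not confined to the cosets of a small subspace. We expect the ratio $T_n^{fb}/T_n^{\bfr P}$ to tend to $1$ there too.

When $2^k\log n=o(n)$, the functional batch and functional PIR parameters of almost every matrix are equal. Whether this exact equality persists in larger dimensions is open.

\end{document}
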